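# The Trade-off between the $l_1$ and $l_\infty$ Norms in the Restricted Inverse Optimal Value Problem on Shortest Path on Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** The restricted inverse optimal value problem on shortest path on trees adjusts edge weights so that a prescribed root–leaf path becomes a shortest one of a given length. It has been solved separately for the total adjustment cost and for the worst-link cost. We ask how the two costs trade against each other. The least total cost under a worst-link budget $B$ is a convex piecewise linear function $\Phi(B)$, and we determine how many breakpoints it can have on a tree with $n$ nodes. For unit costs the maximum is $\Theta(n^2)$. For arbitrary costs it is $n^{\Theta(\log n)}$. The lower bound $n^{(1/2-o(1))\log_3 n}$ comes from a path with pendant paths of two edges, whose optimality conditions extract the digits of the budget. The upper bound holds on all two-terminal series-parallel networks. As a consequence, the parametric minimum cost flow problem on series-parallel networks with $m$ arcs has $m^{\Theta(\log m)}$ breakpoints in the worst case, although parametric shortest paths on these networks have only $O(m)$.

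**Keywords:** Inverse optimal value problem; Tree; Trade-off curve; Parametric minimum cost flow; Series-parallel network.

## 1 Introduction

The inverse shortest path problem of Burton and Toint [1] asks for the cheapest change of edge weights that makes a given path shortest. In inverse optimal value problems, studied by Ahmed and Guan [2] and by Cui and Hochbaum [3], an objective value is prescribed instead of a solution. Zhang et al. [4] imposed both requirements in the restricted inverse optimal value problem on shortest path on trees, denoted by **(RIOVSPT)**.

Let $T=(V,E)$ be a tree with $n\ge2$ nodes, root $v_1$ and leaf set $Y$. Write $P_t$ for the path from $v_1$ to a leaf $t$, and $P_0:=P_{t_0}$ for the prescribed path. Each edge has a weight $w(e)$, finite bounds $l(e)\le w(e)\le u(e)$ and a cost $c(e)>0$. Put $x(P):=\sum_{e\in P}x(e)$. Given a length $D$, a weight vector $x$ is *feasible* if

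$$x(P_0)=D,\qquad x(P_t)\ge D\quad(t\in Y\setminus\{t_0\}),\qquad l\le x\le u .$$

Its total cost and its worst-link cost are

$$C_1(x):=\sum_{e\in E}c(e)|x(e)-w(e)|,\qquad C_\infty(x):=\max_{e\in E}c(e)|x(e)-w(e)| .$$

Zhang et al. [4] minimized $C_1$ in $O(n^2)$ time. Zhang, Li and Guan [5] treated the bottleneck Hamming distance. Recently, Zhang, Wang, Li, Jia, Guan and Pardalos [6] minimized $C_\infty$ in $O(n\log n)$ time. The interdiction problem **(MCSPIT)**, in which $l=w$ and only $x(P_0)\ge D$ is required of $P_0$, has likewise been solved under each norm separately [7, 8].

The motivation in [6] is bandwidth pricing, where a cheap repricing may place an unacceptable burden on one link. Protecting the worst link can in turn raise the total bill. A provider would therefore like to see how much each additional unit of worst-link tolerance saves. This leads to the following model.

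$$\textbf{(RIOVSPT}_{1,\infty}\textbf{)}\qquad \Phi(B):=\min\{C_1(x)\mid x\text{ feasible},\ C_\infty(x)\le B\}.$$

We assume that a feasible vector exists. Then $\Phi$ is defined for $B\ge B^*$, where $B^*$ is the optimal value computed in [6]. As the value function of a linear program with $B$ on the right-hand side, it is convex and piecewise linear. It decreases to the optimal value computed in [4], and this part of its graph is the Pareto frontier of the two costs. A *breakpoint* is a budget $B>B^*$ at which the slope changes. How many breakpoints can there be?

Such counts have a long history in parametric optimization; see the survey [9]. For shortest paths with affine arc lengths, Gusfield [10] proved an upper bound $n^{O(\log n)}$, and Carstensen [11] proved a lower bound $n^{\Omega(\log n)}$. Her construction was simplified by Mulmuley and Shah [12] and made planar by Gajjar and Radhakrishnan [13]. These examples need large treewidth: the count is polynomial for bounded treewidth [14] and linear on series-parallel graphs [15].

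For parametric minimum cost flows in general networks, Carstensen [16] and Ruhe [17] gave exponential lower bounds. On series-parallel networks, the minimum cost as a function of the flow *value* has only linearly many pieces [18]. For parametric *costs* on these networks, we know of no earlier superpolynomial lower bound or quasi-polynomial upper bound. The function $\Phi$ does not seem to have been studied.

In this paper we show that the maximum number of breakpoints of $\Phi$ is $\Theta(n^2)$ for unit costs and $n^{\Theta(\log n)}$ for arbitrary costs. Thus each point of the trade-off curve can be computed in polynomial time, but its breakpoints cannot be listed in polynomial time. The same proofs settle the count for parametric flows on series-parallel networks, up to the constant in the exponent.

We borrow three ideas. The lower bound uses three recursive copies per level, as in [11, 12]. The upper bound combines Gusfield's halving of the network with Brent's decomposition of expressions [19]. What is new in the lower bound is that the intermediate information is stored in the amount of flow on a single path. What is new in the upper bound is a polynomial bound for series-parallel networks with two prescribed flow values.

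Section 2.1 introduces the dual problem, and Section 2.2 treats unit costs. Section 2.3 proves both bounds for arbitrary costs, and Section 2.4 extends them to series-parallel networks. Section 3 works through a small example. Section 4 concludes.

## 2 Counting the breakpoints of the problem (RIOVSPT$_{1,\infty}$)

### 2.1 Definitions and duality

As in [6], the budget is absorbed into the *truncated bounds*

$$l_B(e):=\max\{l(e),\,w(e)-B/c(e)\},\qquad u_B(e):=\min\{u(e),\,w(e)+B/c(e)\}.$$

A feasible $x$ satisfies $C_\infty(x)\le B$ exactly when $l_B\le x\le u_B$. As functions of $B$, these bounds have their kinks in the set

$$\mathcal B:=\{c(e)(w(e)-l(e)),\ c(e)(u(e)-w(e))\mid e\in E\}.$$

**Definition 1.** A *multiplier* is a vector $y\in\mathbb R^Y$ with $y_t\ge0$ for $t\ne t_0$. Put $y(e):=\sum_{t:\,e\in P_t}y_t$ and

$$\Psi_B(y):=D\sum_{t\in Y}y_t+\sum_{e\in E}\ \min_{l_B(e)\le\xi\le u_B(e)}\big[c(e)|\xi-w(e)|-y(e)\xi\big].\tag{1}$$

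Suppressing the argument $e$, and writing $z^+:=\max\{z,0\}$, the minimum in (1) equals

$$-\big[wy+(u_B-w)(y-c)^++(w-l_B)(-y-c)^+\big].\tag{2}$$

**Lemma 1.** *Let $B\ge B^*$. Then $\Phi(B)=\max_y\Psi_B(y)$. A feasible $x$ with $l_B\le x\le u_B$ and a multiplier $y$ are both optimal if and only if $y_t\,(x(P_t)-D)=0$ for all $t$ and each $x(e)$ attains the minimum in (1). The last condition holds at $e$ in each of the following situations:*

- *(a) $x(e)=w(e)$ and $|y(e)|\le c(e)$;*
- *(b) $w(e)<x(e)<u_B(e)$ and $y(e)=c(e)$;*
- *(c) $x(e)=u_B(e)$ and $y(e)\ge c(e)$.*

*Conversely, if $w(e)<x(e)<u_B(e)$, it forces $y(e)=c(e)$.*

*Proof.* The first statement is linear programming duality. The difference $C_1(x)-\Psi_B(y)$ is the sum of the terms $y_t(x(P_t)-D)$ and of the amounts by which the choices $\xi=x(e)$ exceed the minima in (1). All these terms are nonnegative, which gives the criterion. The remaining statements hold because the bracket in (1) has slope $-c(e)-y(e)$ to the left of $w(e)$ and slope $c(e)-y(e)$ to the right. □

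We next express the dual as a flow problem.

**Definition 2.** A *network* is a two-terminal series-parallel digraph, that is, one built from single arcs by series and parallel compositions, with a closed interval as the *range* of each arc. A *flow* respects the ranges and is conserved at all nodes except the source and the sink. Its *value* is the net outflow of the source, which may be negative.

We construct a network $G(T)$. Direct $T$ away from the root and merge all leaves into a sink. Then make the following changes.

- Replace each $e\in P_0$ by parallel arcs $e^-,e^0,e^+$ with ranges $(-\infty,0]$, $[-c(e),c(e)]$, $[0,\infty)$ and unit costs $l_B(e),w(e),u_B(e)$.
- Replace each $e\notin P_0$ by parallel arcs $e^0,e^+$ with ranges $[0,c(e)]$, $[0,\infty)$ and unit costs $w(e),u_B(e)$.
- Join a new source to $v_1$ by an arc with range $\mathbb R$ and unit cost $-D$.

By induction on the subtrees, $G(T)$ is series-parallel. It has at most $3n$ arcs.

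**Lemma 2.** *For $B\ge B^*$, the minimum cost of a flow in $G(T)$ is $-\Phi(B)$, and it is attained at a vertex of the flow polyhedron. The ranges can be truncated to bounded intervals, independent of $B$, without changing this minimum.*

*Proof.* The total flows on the bundles of parallel arcs are exactly the vectors $(y(e))_{e\in E}$ of multipliers. Since $l_B\le w\le u_B$, the cheapest way to split $y(e)$ over its bundle costs the bracket in (2). Hence the minimum cost is $-\max_y\Psi_B(y)=-\Phi(B)$.

The flow polyhedron contains no line, so some vertex is optimal. The polyhedron does not depend on $B$, and we may truncate the ranges beyond all its vertices. □

### 2.2 The case when $c\equiv1$

For unit costs, the slopes of $\Phi$ are small integers.

**Theorem 1.** *If $c\equiv1$, then $\Phi$ has at most $(n-1)^2$ breakpoints. For every $k\ge1$ there is such an instance with $n=6k+3$ and at least $2k(k-1)$ breakpoints.*

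*Proof.* **Upper bound.** Let $\varphi$ be a vertex of the flow polyhedron, and identify the source with the sink. The arcs whose flow is interior to their range form a forest. Each of them is therefore the only such arc in some cut. Every other arc of that cut carries $0$, except for at most $n-1$ arcs $e^0$ that carry $\pm1$. Thus $\varphi$ is integral, with entries of absolute value at most $n-1$. Moreover, at most one of $\varphi(e^+),\varphi(e^-)$ is nonzero, since otherwise these arcs would form a cycle in the forest.

Outside $\mathcal B$, each $u_B(e)$ has derivative $0$ or $1$, and each $l_B(e)$ has derivative $0$ or $-1$. So the derivative of the cost of $\varphi$ with respect to $B$ is an integer in $[0,(n-1)^2]$.

Take $B\notin\mathcal B$ inside a linear piece of $\Phi$, and let $\varphi$ be an optimal vertex there. Its cost is at least $-\Phi$ at all budgets, with equality at $B$, so the two derivatives agree at $B$. Hence $\Phi$ has at most $(n-1)^2+1$ slopes, and convexity gives the bound.

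**Lower bound.** Let $H:=4k^2$, $W:=H+2k$ and $D:=5kW$. The path $P_0$ has $5k$ edges of weight $W$. From the root, it consists of three parts.

- The upper part has $2k$ edges with $l=w$. Their values $u-w$ are $H+2i$ and $H+2i+2$ for $0\le i<k$.
- The middle part has nodes $p_0,\dots,p_k$. Its $k$ edges have $l=w$ and $u-w=1/k$.
- The lower part has $2k$ edges with $u=w$. Their values $w-l$ are $H+2i+1$ for $0\le i<k$, each taken twice.

Attach one leaf to each of $p_0,\dots,p_{k-1}$ and two leaves to $p_k$. A leaf edge at $p_j$ has $l=w=(k-j)W$ and $u=w+H$. Each of these side paths is initially too short by $2kW$.

Let $H\le B\le W$. Denote by $U$ the sum of $u_B-w$ over the upper part, and by $L$ the sum of $w-l_B$ over the lower part. Both lie in $[2kH,2kW]$. The difference $L-U$ rises linearly from $0$ to $1$ on each interval $[H+2i,H+2i+1]$ and returns linearly to $0$ on the next unit interval.

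For a feasible $x$ within the budget, let $z_j$ be the increase of the distance from $v_1$ to $p_j$. Then $z_j\le U+j/k$ and $z_j\le z_k\le L$. The adjustments on $P_0$ cost $2z_k$, and a leaf edge at $p_j$ costs at least $2kW-z_j$. Therefore

$$C_1(x)\ge 2k(k+2)W-\sum_{j=0}^{k-1}\min\{U+j/k,\ L\}.$$

Equality is attained by choosing $z_j=\min\{U+j/k,L\}$ and raising the leaf edges by $2kW-z_j\in[0,H]$. Indeed, this gives $z_0=U$, $z_k=L$ and $0\le z_j-z_{j-1}\le1/k$. So the right-hand side is $\Phi(B)$.

On each of the $2k$ unit intervals, $U$ and $L$ are affine. In its interior, $\Phi$ has a breakpoint wherever $L-U=j/k$ with $1\le j<k$. □

### 2.3 The case when $c$ is arbitrary

Sections 2.3.1 and 2.3.2 prove the lower bound, by writing a short program that extracts many digits of its input and turning it into a tree. Sections 2.3.3 and 2.3.4 prove the upper bound, first at a fixed parameter and then for a varying one.

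#### 2.3.1 Programs with two registers

Walk down $P_0$ and record two quantities: the length still missing, and the total multiplier of the side paths already passed. By Lemma 1, the first decides the multiplier of the next side path. The second decides whether the next edge of $P_0$ is raised. We model them by registers $X$ and $Z$.

**Definition 3.** A *program* with input $\lambda$ is a sequence of instructions of the following kinds, with integer constants and $M,\delta>0$:

- *shift*: $X:=X+a\lambda+b$ and $Z:=Z+b'$;
- *test*$(\theta,M)$: if $X>\theta$, then $Z:=Z+M$;
- *push*$(\zeta,\delta)$: if $Z>\zeta$, then $X:=X+\delta$.

A test or push *fires* if its condition holds. A run is *tie-free* if no comparison in it is an equality.

Fix $k\ge1$. For $0\le j<k$ put $\mu_j:=3^{k-j}$, and let $q_0:=1$ and $q_{j+1}:=\mu_jq_j$. Set

$$N:=q_k=3^{k(k+1)/2},\qquad \Lambda:=\{0,\dots,N-1\},\qquad \rho_j:=(8N^2)^j .$$

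For $\lambda\in\Lambda$ define the remainders $r_j:=\lambda\bmod q_j$ and the digits $d_j:=\lfloor r_{j+1}/q_j\rfloor\in\{0,\dots,\mu_j-1\}$. Then

$$r_k=\lambda,\qquad r_j=r_{j+1}-q_jd_j,\qquad r_0=0 .$$

A test can copy information into $Z$ but cannot subtract it again. The next lemma erases a digit $d_j$ by adding its complement $\mu_j-1-d_j$.

**Lemma 3.** *Let $0\le j\le k$, and let $\alpha$ be an integer with $0<|\alpha|\le\rho_j$. There is a program $\Pi_j(\alpha)$ such that the following hold for all $\lambda\in\Lambda$ and all starting values with $|X_0|,|Z_0|\le\rho_j$.*

1. *The run is tie-free and ends with $X=X_0+\alpha r_j$ and $Z=Z_0$.*
2. *The set of tests that fire determines $d_j,\dots,d_{k-1}$.*
3. *There are $n_j$ pushes and $2n_j$ tests, where $n_k=0$ and $n_j=3n_{j+1}+\mu_j-1$.*

*Proof.* We use downward induction on $j$. For $j=k$, take the shift $X:=X+\alpha\lambda$.

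Let $j<k$. Write $\mu,q,d,\rho$ for $\mu_j,q_j,d_j,\rho_j$, and $r$ for $r_{j+1}$. Put

$$A:=6\rho N,\qquad M:=4\rho,\qquad \delta:=|\alpha|q,\qquad \sigma:=-\operatorname{sign}\alpha .$$

For $\omega=\pm1$, let Read$(\omega)$ be the block of instructions test$(\omega A(iq-\frac12),M)$ for $i=1,\dots,\mu-1$. Suppose that $X=X'+\omega Ar$ with $|X'|<A/2$. In the $i$-th test,

$$X-\theta=X'+\omega A\big(r-iq+\tfrac12\big)$$

is nonzero and has the sign of $\omega(r-iq+\frac12)$. Hence exactly $d$ tests fire if $\omega=1$, and exactly $\mu-1-d$ fire if $\omega=-1$.

Let $d':=d$ if $\sigma=1$, and $d':=\mu-1-d$ if $\sigma=-1$. The program $\Pi_j(\alpha)$ consists of the six blocks below, followed by one shift.

| Block | $X$ afterwards | $Z$ afterwards |
|---|---|---|
| $\Pi_{j+1}(\sigma A)$ | $X_0+\sigma Ar$ | $Z_0$ |
| Read$(\sigma)$ | $X_0+\sigma Ar$ | $Z_0+Md'$ |
| push$(M(i-\frac12),\delta)$ for $i=1,\dots,\mu-1$ | $X_0+\delta d'+\sigma Ar$ | $Z_0+Md'$ |
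| $\Pi_{j+1}(-2\sigma A)$ | $X_0+\delta d'-\sigma Ar$ | $Z_0+Md'$ |
| Read$(-\sigma)$ | $X_0+\delta d'-\sigma Ar$ | $Z_0+M(\mu-1)$ |
| $\Pi_{j+1}(\sigma A+\alpha)$ | $X_0+\delta d'+\alpha r$ | $Z_0+M(\mu-1)$ |

We verify the table. Since $\mu q\le N$, we have $|X_0|+\delta d'\le2\rho N<A/2$, so both Read blocks behave as described. Since $|Z_0|<M/2$, the $i$-th push fires exactly when $i\le d'$, and there is no tie.

Each recursive call starts with $|X|\le2\rho N+AN\le\rho_{j+1}$ and $|Z|\le4\rho N\le\rho_{j+1}$. Its coefficient is nonzero and has absolute value at most $2A\le\rho_{j+1}$. Thus the induction hypothesis applies to all three calls.

If $\alpha<0$, then $\delta d'=-\alpha qd$. If $\alpha>0$, then $\delta d'=\alpha q(\mu-1)-\alpha qd$. The final shift subtracts $\alpha^+q(\mu-1)$ from $X$ and $M(\mu-1)$ from $Z$. It leaves $Z=Z_0$ and $X=X_0+\alpha(r-qd)=X_0+\alpha r_j$, which proves statement 1.

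The first Read block determines $d_j$, and the first recursive call determines the higher digits. This proves statement 2. Statement 3 follows from the table. □

#### 2.3.2 Realizing the program on a tree

**Theorem 2.** *For every $k\ge1$ there is an instance with at most $5k3^k$ nodes for which $\Phi$ has at least $3^{k(k+1)/2}-1$ breakpoints. The tree consists of $P_0$ and pendant paths of two edges. All data are nonnegative rationals of bit length polynomial in the number of nodes.*

*Proof.* **Removing the shifts.** Run $\Pi_0(1)$ from $X=Z=0$. Since $r_0=0$, it ends with $X=Z=0$ for every $\lambda\in\Lambda$. Number its tests and pushes $1,\dots,\tau-1$ in order, with increments $M_i$ and $\delta_i$. Give the end of the program the index $\tau$, and let $I$ consist of $\tau$ and the indices of the tests.

Let $S_i(\lambda)$ be the total increment of the pushes that fire before position $i$. Let $F_i(\lambda)$ be the corresponding total for the tests. Shifts are unconditional, so there are integers $a_i,b_i,g_i,F$, independent of $\lambda$, with the following properties. Writing

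$$h_i(\lambda):=S_i(\lambda)+a_i\lambda+b_i\qquad(i\in I),$$

we have for all $\lambda\in\Lambda$:

- test $i$ fires if $h_i>0$, and otherwise $h_i<0$;
- push $i$ fires if $F_i>g_i$, and otherwise $F_i<g_i$;
- $h_\tau=0$ and $F_\tau=F\ge0$.

**The tree.** The path $P_0$ consists of a first edge $e_0$, one edge $e_i$ for each push $i$ in order, and a last edge $e_\tau$. For each test $i$, attach a path of two edges $e_i,e_i'$ ending in a leaf $t_i$. It starts at the node of $P_0$ that separates the edges of index less than $i$ from those of index greater than $i$.

There are $5n_0+3$ nodes. The recurrence in Lemma 3 gives $n_0\le k3^k-1$, so their number is at most $5k3^k$.

**The data.** Put

$$K:=1+\max_{i\in I}|a_i|,\qquad \gamma_i:=\frac1{K-a_i}\in(0,1]\quad(i\in I),$$

$$\Omega:=1+\max_i|g_i|,\qquad \Omega_i:=\Omega+F+\sum_{\text{tests }i'>i}\gamma_{i'},\qquad \eta:=\frac1{2\Omega_0}.$$

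Define positive costs by

$$c(e_0):=\Omega_0,\qquad c(e_i):=\Omega_i-g_i\ \ (i\text{ a push}),$$

$$c(e_i):=\gamma_i\ \ (i\in I),\qquad c(e_i'):=\gamma_i+M_i\ \ (i\text{ a test}).$$

Let $\Gamma$ be the least integer that bounds $KN$ and all $c(e)$, $\delta_i$ and $|h_i(\lambda)|$ from above. Put $\varepsilon:=1/(4\Gamma^2)$. Let $\Delta_i$ be the total increment of all pushes before position $i$, whether or not they fire. Set

$$D_i:=\eta+K-a_i+\varepsilon(\Delta_i+b_i)\quad(i\in I),\qquad D:=\max_{i\in I}D_i .$$

Let $w(e_i):=D-D_i$ for $i\in I$, and $w:=0$ on all other edges. Let $l:=w$. Finally, let $u(e_i):=\varepsilon\delta_i$ for each push $i$, and $u(e):=w(e)+2/c(e)$ on all other edges. The constants of the program have absolute value at most $\rho_k=2^{O(k^3)}$, so these data have polynomial bit length.

For $1\le B\le2$ we have $l_B=w$. On a push edge $u_B-w=\varepsilon\delta_i$, because $\varepsilon\delta_i<1/\Gamma\le B/c(e_i)$. On every other edge $u_B-w=B/c(e)$. By (2), $\Psi_B(y)$ is affine in $B\in[1,2]$ for each fixed $y$.

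**Feasibility.** Fix $\lambda\in\Lambda$ and the budget $B=B_\lambda:=1+\varepsilon\lambda<2$. Define $x:=w+\xi$ by

$$\xi(e_0):=\eta-\varepsilon K\lambda,\qquad \xi(e_i):=\begin{cases}0,&\text{push }i\text{ fires},\\ \varepsilon\delta_i,&\text{push }i\text{ does not fire},\end{cases}$$

$$\xi(e_i):=B/\gamma_i+\varepsilon\min\{h_i,0\}\ \ (i\in I),\qquad \xi(e_i'):=\varepsilon\max\{h_i,0\}\ \ (i\text{ a test}).$$

We have $\varepsilon K\lambda\le1/(4\Gamma)<\eta<B/c(e_0)$. Also $\varepsilon|h_i|\le1/(4\Gamma)<B/c(e)$ for every edge $e$. Hence $l_B\le x\le u_B$.

For $i\in I$, the root–leaf path through $e_i$ is lengthened by

$$(\eta-\varepsilon K\lambda)+\varepsilon(\Delta_i-S_i)+(1+\varepsilon\lambda)(K-a_i)+\varepsilon(S_i+a_i\lambda+b_i)=D_i .$$

So every root–leaf path has length exactly $D$, and $x$ is feasible.

**Optimality.** Define a multiplier by $y_{t_0}:=\Omega$ and

$$y_{t_i}:=\begin{cases}\gamma_i+M_i,&\text{test }i\text{ fires},\\ \gamma_i,&\text{otherwise}.\end{cases}\tag{3}$$

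We check the situations of Lemma 1 edge by edge.

- Since $F_\tau=F$, we have $y(e_0)=\Omega_0=c(e_0)$. So (b) holds at $e_0$.
- For a push $i$, we have $y(e_i)=\Omega_i-F_i>0$ and $y(e_i)-c(e_i)=g_i-F_i$. So (a) holds if it fires, and (c) holds otherwise.
- If test $i$ fires, then (c) holds at $e_i$ and (b) holds at $e_i'$.
- If test $i$ does not fire, then (b) holds at $e_i$ and (a) holds at $e_i'$.
- Since $h_\tau=0$ and $y(e_\tau)=\Omega\ge\gamma_\tau$, situation (c) holds at $e_\tau$.

Thus $x$ is optimal. Moreover, each pendant path contains an edge with $w<x<u_B$. By the last statement of Lemma 1, *every* optimal multiplier at $B_\lambda$ satisfies (3).

**Breakpoints.** Suppose that $\Phi$ is affine on $[B_\lambda,B_{\lambda+1}]$ for some $\lambda<N-1$. Let $y'$ be optimal at the midpoint. The affine function $\Psi_B(y')$ is at most $\Phi(B)$ and equals it at the midpoint, so the two coincide on the interval. Hence $y'$ is optimal at both ends.

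By (3), the same tests fire on the inputs $\lambda$ and $\lambda+1$. This contradicts statement 2 of Lemma 3. Therefore each of the $N-1$ open intervals $(B_\lambda,B_{\lambda+1})$ contains a breakpoint. □

#### 2.3.3 Series-parallel flows at a fixed parameter

Fix a network $G$ with $m$ arcs, bounded ranges and at least one flow. Let its unit costs be $a+\lambda b$, where $a,b$ are vectors and $\lambda\in\mathbb R$. Fix a binary decomposition tree of $G$, and let $G_v$ be the subnetwork at its node $v$.

**Definition 4.** Let $v'$ be $v$ or a descendant of $v$. The *frame* $G_v/G_{v'}$ is obtained from $G_v$ by replacing $G_{v'}$ with a single arc, the *hole*. The hole has zero cost, and its range is the interval of flow values of $G_{v'}$.

Subnetworks and frames are called *parts*. The *size* of a part is its number of arcs other than the hole. The *signature* of a flow is its value in a subnetwork, and the pair (value, flow on the hole) in a frame.

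Every part has a flow, and has at most $m$ arcs including the hole. For a given part, let $f_\lambda(s)$ be the least cost of a flow with signature $s$, or $+\infty$ if there is none. This is a polyhedral convex function. A *corner* of such a function $f$ is a point $s$ for which $(s,f(s))$ is a vertex of the epigraph.

**Lemma 4.** *For every part and every $\lambda$, the function $f_\lambda$ has at most $\kappa:=2m(m+1)^2$ corners.*

*Proof.* A convex function with $j\ge0$ linear pieces on a compact interval has $j+1$ corners. A sum of two such functions, with $j$ and $j'$ pieces, has at most $j+j'$ pieces. So does their infimal convolution, which merges the two lists of slopes. These operations correspond to series and parallel composition. Hence the function of a subnetwork with $j$ arcs has at most $j$ pieces (compare [18]), which settles the case of subnetworks.

A frame is built from its hole $H_0$ by composing successively with subnetworks $H_1,\dots,H_p$. Let $f^0,\dots,f^p$ be their one-variable cost functions at $\lambda$. Together they have at most $m$ pieces and at most $2m$ corners. Call $i$ *serial* if $i=0$ or $H_i$ is added in series. Let $s_i$ be the flow value of the network built from $H_0,\dots,H_i$. Then

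$$f_\lambda(s,s')=\min\Big[\sum_{i\text{ serial}}f^i(s_i)+\sum_{i\text{ not serial}}f^i(s_i-s_{i-1})\Big],\tag{4}$$

subject to $s_p=s$, $s_0=s'$, and $s_i=s_{i-1}$ for serial $i\ge1$.

Let $(s,s')$ be a corner, and take a minimizer in (4). We claim that $s_i$ is a corner of $f^i$ for some serial $i$. Otherwise, adding the same small number of either sign to all of $s_0,\dots,s_p$ changes the bracket linearly. The vertex of the epigraph would then be the midpoint of two other points of the epigraph, which is impossible.

There are at most $2m$ choices of a serial $i$ and a corner $\bar s$ of $f^i$. Fix one, and add the constraint $s_i=\bar s$ to (4). The variables before $i$ and after $i$ become independent. So the restricted minimum has the form $g(s)+g'(s')$.

The function $g$ is obtained from a function with domain $\{\bar s\}$ by adding or convolving with $f^{i+1},\dots,f^p$ in turn. The function $g'$ is obtained likewise from $f^i,\dots,f^0$, using mirror images in the convolutions. Hence each has at most $m+1$ corners.

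The epigraph of $g(s)+g'(s')$ lies in that of $f_\lambda$. A vertex of the larger set that belongs to the smaller one is also a vertex of the smaller one. Thus every corner of $f_\lambda$ belonging to this choice consists of a corner of $g$ and a corner of $g'$. There are at most $(m+1)^2$ such pairs. □

#### 2.3.4 Varying the parameter

The *profile* of a part is the polytope

$$Q:=\{(s,\ a\cdot\varphi,\ b\cdot\varphi)\mid \varphi\text{ is a flow with signature }s\}.$$

For $z=(s,\alpha,\beta)\in Q$ and a vector $\pi$ of the dimension of $s$, put $\psi_{\lambda,\pi}(z):=\alpha+\lambda\beta-\pi\cdot s$.

**Definition 5.** A point $z\in Q$ is *active at $\lambda$* if it is the unique minimizer of $\psi_{\lambda,\pi}$ over $Q$ for some $\pi$. Let $J(z)$ be the set of such $\lambda$. Let $\nu$ be the number of points with $J(z)\ne\emptyset$.

Only vertices can be active. For a vertex $z$, being the unique minimizer is described by finitely many strict linear inequalities in $(\lambda,\pi)$. Hence $J(z)$ is an open interval. Call $\lambda$ *regular* if it is not an endpoint of any of these intervals. At most $2\nu$ values are not regular.

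**Lemma 5.** *The following hold for every part.*

1. *At most $\kappa$ points are active at any $\lambda$.*
2. *Every $\psi_{\lambda,\pi}$ has a minimizer $z$ such that $\lambda$ lies in the closure of $J(z)$.*
3. *If $\lambda$ is regular and $z\in Q$, then some convex combination of the points active at $\lambda$ has the signature of $z$ and no greater cost $\alpha+\lambda\beta$.*

*Proof.* (1) The signature of an active point uniquely minimizes $f_\lambda(s)-\pi\cdot s$ for some $\pi$, so it is a corner. Two active points with the same signature $s$ would both cost $f_\lambda(s)$ and would tie for every $\pi$. Now apply Lemma 4.

(2) Distinct vertices give distinct affine functions of $(\lambda,\pi)$. So the minimizer is unique outside finitely many hyperplanes. Approach $(\lambda,\pi)$ from outside them, and pass to a subsequence with a constant minimizer.

(3) Let $\hat f(s)$ be the least cost of a convex combination of active points with signature $s$. By statement 2 and regularity, $\hat f(s)-\pi\cdot s$ and $f_\lambda(s)-\pi\cdot s$ have the same minimum for every $\pi$. Thus these two closed convex functions have the same conjugate, and $\hat f=f_\lambda$. □

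We say that a part $H$ is *glued* from parts $H_1,H_2$ in either of two cases:

- $H$ is their series or parallel composition, and at most one of them is a frame;
- $H$ arises by putting $H_2$ into the hole of $H_1$, and the range of that hole is the interval of flow values of $H_2$.

**Lemma 6.** *If $H$ is glued from $H_1$ and $H_2$, then $\nu(H)\le R\max\{\nu(H_1),\nu(H_2)\}$, where $R:=5\kappa^4$.*

*Proof.* Let $Q,Q_1,Q_2$ be the three profiles. A flow of $H$ is a pair of flows of $H_1,H_2$ whose signatures satisfy at most one linear equation. Call a pair in $Q_1\times Q_2$ *compatible* if it satisfies this equation. Then $Q$ is the image of the compatible pairs under a linear map $\Theta$, which adds the cost coordinates and computes the signature from the two signatures.

The values that are not regular for $H_1$ or $H_2$ cut the line into at most $2\nu(H_1)+2\nu(H_2)+1$ open intervals. On such an interval $J$, the active sets $A_1,A_2$ of the two parts are constant. Let $Q_J$ be the set of compatible pairs in $\operatorname{conv}A_1\times\operatorname{conv}A_2$.

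This product has at most $\kappa^2$ vertices by Lemma 5. A vertex of $Q_J$ is either one of them or the unique intersection of an edge of the product with a hyperplane. So $Q_J$ has at most $\kappa^4$ vertices.

Let $z\in Q$ be active somewhere. Since $J(z)$ is open, $z$ is active at some $\lambda$ in one of the intervals $J$. Write $z=\Theta(z_1,z_2)$, and replace $z_1,z_2$ by the convex combinations from statement 3 of Lemma 5. The new pair lies in $Q_J$. Its image has the signature of $z$ and no greater cost, so it equals $z$ by uniqueness.

Thus the vertex $z$ of $Q$ lies in $\Theta(Q_J)\subseteq Q$. It is therefore the image of a vertex of $Q_J$. Consequently

$$\nu(H)\le\big(2\nu(H_1)+2\nu(H_2)+1\big)\kappa^4,$$

and the lemma follows because $\nu\ge1$ for every part. □

**Theorem 3.** *The minimum cost of a flow in $G$, as a function of $\lambda$, has $m^{O(\log m)}$ breakpoints.*

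*Proof.* By statement 2 of Lemma 5 with $\pi=0$, this function is the minimum of at most $\nu(G)$ affine functions. Let $W(j)$ be the maximum of $2$ and the values $\nu$ of all parts of size at most $j$. The profile of a single arc is a segment or a point, so $W(0)=2$. Fix $j\ge1$ and put $W':=W(\lfloor j/2\rfloor)$.

**Subnetworks.** Let $G_v$ have size at most $j$. If it is a single arc or has size at most $j/2$, then $\nu(G_v)\le W'$. Otherwise take a deepest node $v'$, at or below $v$, whose subnetwork has size greater than $j/2$. Its two child subnetworks and the frame $G_v/G_{v'}$ all have size at most $j/2$. Two gluings give $\nu(G_v)\le R^2W'$.

**Frames.** Let $G_v/G_{v''}$ have size in $(j/2,j]$. On the path from $v$ to $v''$, let $v'$ be the last node for which $G_v/G_{v'}$ has size at most $j/2$. Then $v'\ne v''$. Let $v^1$ be the child of $v'$ on this path, and $v^2$ its other child.

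The frame $G_{v^1}/G_{v''}$ has size less than $j/2$, and $\nu(G_{v^2})\le R^2W'$ by the previous case. Glue these two parts, and put the result into the hole of $G_v/G_{v'}$. This gives $\nu(G_v/G_{v''})\le R^4W'$.

Hence $W(j)\le R^4W(\lfloor j/2\rfloor)$. Therefore $\nu(G)\le2R^{4(\log_2m+1)}=m^{O(\log m)}$. □

We can now answer the question of Section 1.

**Theorem 4.** *The maximum number of breakpoints of $\Phi$ over all instances with $n$ nodes is at least $n^{(1/2-o(1))\log_3n}$ and at most $n^{O(\log n)}$.*

*Proof.* For the lower bound, apply Theorem 2 with the largest $k$ such that $5k3^k\le n$. Pad the tree above its root by edges with $l=w=u=0$. Since $k=(1-o(1))\log_3n$, the stated bound follows.

For the upper bound, the set $\mathcal B$ cuts $[B^*,\infty)$ into fewer than $2n$ intervals. On each of them, the costs of $G(T)$ are affine in $B$. Lemma 2 and Theorem 3 give $n^{O(\log n)}$ breakpoints in each interval. □

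### 2.4 Bounds valid on all series-parallel networks

Both bounds carry over to the usual form of the minimum cost flow problem.

**Corollary 1.** *Consider minimum cost flows of a prescribed value in two-terminal series-parallel networks with $m$ arcs, zero lower bounds, finite capacities and costs $a+\lambda b$. The maximum number of breakpoints of the optimal cost is $m^{\Theta(\log m)}$. The same holds for the number of extreme nondominated points for the two objectives $a$ and $b$.*

*Proof.* For the upper bound, add in series an arc whose range is the prescribed value, and apply Theorem 3.

For the lower bound, note that all multipliers constructed in Theorem 2 are nonnegative. That proof therefore also applies when $x(P_0)=D$ is relaxed to $x(P_0)\ge D$, that is, to **(MCSPIT)**. In the corresponding dual network every edge is treated as an edge outside $P_0$, so all flows are nonnegative. Its costs are affine for $B\in[1,2]$. Truncate its ranges as in Lemma 2. A zero-cost source–sink arc of large capacity then allows us to prescribe a large flow value without changing the optimal cost.

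Finally, the extreme nondominated points correspond to the linear pieces of the optimal cost on $\lambda>0$. □

The inverse problem itself can also be posed on a two-terminal series-parallel digraph. There $P_0$ is a source–sink path of required length $D$, and every source–sink path must have length at least $D$.

**Corollary 2.** *On such a digraph with $m$ arcs, $\Phi$ has $m^{O(\log m)}$ breakpoints.*

*Proof.* Index the multipliers by the source–sink paths. The resulting vectors $(y(e))_e$ are exactly the source–sink flows that are nonnegative outside $P_0$. Indeed, adding a large multiple of $P_0$ makes such a flow nonnegative, and it then decomposes into paths. Hence Lemmas 1 and 2 hold with the same proofs, and so does the upper bound of Theorem 4. □

## 3 A numerical example

We illustrate Section 2.3.2 on a program with two tests and one push, for $\Lambda=\{0,1\}$. After the shifts are removed, it reads as follows.

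1. A test with $h_1=2\lambda-1$ and $M_1=2$.
2. A push with $g_2=1$ and $\delta_2=1$.
3. A test with $h_3=S_3-4\lambda+2$ and $M_3=2$.

For $\lambda=0$ only instruction 3 fires. For $\lambda=1$ only instructions 1 and 2 fire. Thus $F=2$ and $h_4=S_4-\lambda=0$ in both runs. The construction gives $K=5$, $\Omega=2$, $\eta=9/80$ and $\varepsilon=1/400$, with the following optimal pairs.

| Edge | $c(e)$ | $\xi(e)$ at $B=1$ | $y(e)$ at $B=1$ | $\xi(e)$ at $B=1+\varepsilon$ | $y(e)$ at $B=1+\varepsilon$ |
|---|---|---|---|---|---|
| $e_0$ | $40/9$ | $\eta$ | $40/9$ | $\eta-5\varepsilon$ | $40/9$ |
| $e_1$ | $1/3$ | $3-\varepsilon$ | $1/3$ | $3+3\varepsilon$ | $7/3$ |
| $e_1'$ | $7/3$ | $0$ | $1/3$ | $\varepsilon$ | $7/3$ |
| $e_2$ | $28/9$ | $\varepsilon$ | $37/9$ | $0$ | $19/9$ |
| $e_3$ | $1/9$ | $9$ | $19/9$ | $9+8\varepsilon$ | $1/9$ |
| $e_3'$ | $19/9$ | $2\varepsilon$ | $19/9$ | $0$ | $1/9$ |
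| $e_4$ | $1/6$ | $6$ | $2$ | $6+6\varepsilon$ | $2$ |

By (2), the two multipliers give supporting lines of slopes $-29$ and $-17$. Summing the costs gives $\Phi(1+\varepsilon)-\Phi(1)=-24\varepsilon$, so the chord slope lies strictly between them.

The recursion of Lemma 3 multiplies this effect quickly. For $k=6$, Theorem 2 gives a tree with at most $21{,}870$ nodes and more than $10^{10}$ breakpoints.

## 4 Conclusion

We determined the worst-case size of the trade-off curve between the total cost and the worst-link cost in **(RIOVSPT)**. It has $\Theta(n^2)$ breakpoints for unit costs and $n^{\Theta(\log n)}$ for arbitrary costs. The latter order also holds for parametric and biobjective minimum cost flows on series-parallel networks.

Three questions remain open. First, our bounds do not determine the constant in the exponent. Second, the lower bound uses tight upper bounds on the push edges, and we do not know whether the curve has polynomial size when the bounds $l$ and $u$ are absent. Third, the construction uses costs of very different magnitudes, so the case of polynomially bounded integer costs is undecided.
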